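# Rare Users in Personalized Alignment: The Insufficiency of User Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy personalized alignment fits a shared representation and one linear head per user by joint maximum likelihood. Kang (2026b) proved that its temperature-zero regret is bounded and attributed this to user diversity. We determine how far that guarantee extends when some users are rare. For reward classes of metric entropy $O(\epsilon^{-\nu})$, $\nu\ne2$, a user of frequency $\mu$ costs regret $O(\mu^{-\chi})$, where $\chi=\max\{\nu/2,\nu-1\}$. We construct well-specified, uniformly diverse populations that attain this rate. Over worst-case frequencies, their regret is $\Theta(T^{\chi/(1+\chi)})$, an exponent that can be arbitrarily close to one. The lower bound survives every vanishing weight-decay schedule, although fitting each user separately has $O(1)$ regret. For diverse heads in general position, the condition that protects rare users is that their heads lie in the *symmetric convex hull* of the frequent heads. We prove that it is necessary and sufficient for a guarantee over all product classes.

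## 1 Introduction

Personalized reward models let users disagree while sharing data. A common design gives each user a linear head on a learned representation (Bose et al., 2025). Sharing should be most valuable to users who seldom appear, since the frequent users pay for the representation.

Experiments show that this benefit is uncertain. Zhao et al. (2026) find that several personalized reward models are much less accurate for users with uncommon preferences. Scarce data is one explanation. We ask whether joint training can also fail a user who has supplied ample data.

The existing theory is reassuring. Under compactness and a uniform reward gap, Kang (2026b) proves $O(1)$ online regret and $O(\log(1/\varepsilon))$ offline sample complexity for greedy empirical risk minimization (ERM). That paper locates the cause in the diversity of the user heads, and not in the algorithm. Its constants, however, depend on how often each user appears. If diversity were responsible, a diverse group of frequent users should remove this dependence.

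We show that it does not, and we find the exact cost. One example has four users, two responses and Lipschitz features in dimension $d\ge3$. Only eight bits need to be learned, and two frequent users already span the latent space. The other two users have total frequency $\mu$. Greedy ERM misserves them for order $\mu^{-d}$ rounds, during which they supply order $\mu^{-(d-1)}$ comparisons. A constant number would suffice for a learner that ignored everyone else. We prove a matching upper bound for all classes of the same entropy, and we characterize the head configurations that avoid the failure.

The mechanism is a rescaling. Shrinking the representation and enlarging the frequent heads leaves the frequent users' rewards unchanged, but it frees capacity to fit the noise in their labels. The resulting likelihood gain can exceed all the evidence from the rare users. ERM then leaves no room for a rare head longer than the frequent ones.

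Section 2 gives the model and Section 3 the regret criterion and classes. Sections 4 and 5 state the online and offline results, and Section 6 works out the four-user example. Appendix A discusses related work. The other appendices contain the proofs.

## 2 Setup

### 2.1 Interaction model

We use the model of Kang (2026b). At round $s$, a prompt $X_s\sim d_0$ and a user $I_s\sim\rho$ are drawn independently of each other and of the past. The distribution $\rho$ has full support on $\mathcal U=\{1,\dots,U\}$. Responses lie in a separable metric space, and $\pi_0$ is a reference policy. The learner samples a slate of $K\ge2$ responses i.i.d. from
$$
\pi_s(da\mid x,i)\propto\pi_0(da\mid x)\exp\{\eta\widehat R_{s-1}(x,a,i)\},\qquad \widehat R_0=0. \tag{1}
$$
The tilt $\eta\ge0$ is fixed.

**Frequent and rare users.** Fix a nonempty proper subset $S\subset\mathcal U$ of *frequent* users, and call the others *rare*. For $\mu\in(0,1/2]$, the distribution $\rho^\mu$ spreads mass $1-\mu$ evenly over $S$ and mass $\mu$ evenly over the rare users.

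### 2.2 Preference model and feedback

A model consists of a representation $h$, with $\pi_0$-centered features $\phi_h(x,a)\in\mathbb R^J$, and heads $\lambda_1,\dots,\lambda_U$. Its score is
$$R(x,a,i)=R_i(x,a)=\langle\lambda_i,\phi_h(x,a)\rangle .$$
The user picks a slate entry with probability proportional to $\exp R_i^\star(x,a)$, where stars mark the true model. The truth belongs to a known class $\mathcal P$, whose set of scores is $\mathcal F$. We write $\ell_s(R)$ for the negative log-likelihood of the choice at round $s$.

## 3 Decision framework

### 3.1 Temperature-zero regret

Let $a_R(x,i)$ maximize $R_i(x,\cdot)$ on the support of $\pi_0(\cdot\mid x)$. All maximizers and minimizers are chosen measurably. Define
$$
\mathcal G_i(R)=\mathbb E_X\big[R_i^\star(X,a_{R^\star}(X,i))-R_i^\star(X,a_R(X,i))\big],\qquad
\mathcal G_\rho=\sum_i\rho_i\mathcal G_i,
$$
and $\operatorname{Regret}_\rho(T)=\sum_{t=0}^{T-1}\mathbb E\,\mathcal G_\rho(\widehat R_t)$.

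Positive constants $c,C$ may depend on the class, the truth, $d_0,\pi_0,U,K$ and $\eta$. **They never depend on $\rho$, $\mu$ or time.**

### 3.2 Structural regularity conditions

Let $\|\cdot\|_\infty$ be the supremum norm on the reference support.

- **(C1) Compactness.** $\mathcal P$ is compact and its map to $(\mathcal F,\|\cdot\|_\infty)$ is continuous. Each score is continuous in the response for almost every prompt. Put $B=\sup_{R\in\mathcal F}\|R\|_\infty$.
- **(C2) Gap.** In every model and for every user, the best response beats all other supported responses by at least $\Delta>0$ at almost every prompt.
- **(C3) Entropy.** $\log\mathcal N(\mathcal F,\epsilon,\|\cdot\|_\infty)\le C\epsilon^{-\nu}$ for $\epsilon\le1$, where $\nu>0$ and $\nu\neq2$.

The first two conditions come from Kang (2026b). The third quantifies compactness. Set
$$
\alpha=\max\Big\{\frac{\nu}{\nu+2},\,1-\frac1\nu\Big\},\qquad
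\chi=\frac{\alpha}{1-\alpha}=\max\Big\{\frac\nu2,\,\nu-1\Big\}.
$$
A truth is *strict* if it satisfies the gap condition with a constant larger than $\Delta$.

### 3.3 Product classes and Hölder classes

Let $D$ be the unit ball of any norm $\|\cdot\|_D$ on $\mathbb R^J$, and let $\mathcal H$ be a set of representations. A *product class* consists of all models in $\mathcal H\times D^U$ that have gap at least $\Delta$.

Our lower bounds need only two responses, $a=\pm1$, with $\pi_0$ uniform. Prompts are uniform on a union $\mathcal X$ of $k$ disjoint closed unit cubes in $\mathbb R^d$. Hölder norms $C^\beta$ are taken cube by cube, with $\beta=1$ meaning Lipschitz. We assume $\nu=d/\beta\ne2$.

A *Hölder body* is a convex, symmetric, uniformly closed set $\mathcal H$ of maps $\mathcal X\to\mathbb R^J$ that is bounded in $C^\beta$. It must also contain every map of sufficiently small $C^\beta$ norm that vanishes on $\partial\mathcal X$. Every closed $C^\beta$ ball about zero qualifies. Write $\|h\|_{\mathcal H}=\inf\{r>0:h\in r\mathcal H\}$.

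A *Hölder class* consists of all models
$$
R_i(x,a)=\tfrac a2f_i(x),\qquad f_i=g+\langle\lambda_i,h\rangle,\qquad
g\in\mathcal H_0,\ h\in\mathcal H,\ \lambda_i\in D,\qquad \min_{i,x}|f_i(x)|\ge\Delta. \tag{2}
$$
Here $\mathcal H$ is a Hölder body, and $\mathcal H_0$ is either $\{0\}$ or a scalar Hölder body. The first choice gives a product class. The second adds a common base reward, so that the features are $\frac a2(g,h)$ and the full heads are $(1,\lambda_i)$.

These classes satisfy (C1) by Arzelà–Ascoli. They satisfy (C3) because bounded subsets of $C^\beta$ have uniform entropy $O(\epsilon^{-d/\beta})$ (Kolmogorov and Tikhomirov, 1959). They satisfy (C2) when $\Delta>0$. Our lower bound also allows $\Delta=0$, which places no gap constraint on the fit.

## 4 Online alignment

### 4.1 Greedy learning

We compare three learners, all of which sample by (1).

- **ERM**, the learner of Kang (2026b), minimizes $\sum_{s\le t}\ell_s(R)$ over $\mathcal F$.
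- **Penalized ERM**, on a Hölder class, minimizes
$$\sum_{s\le t}\ell_s(R)+\tau_t\|h\|_{\mathcal H}^2+\tau_t'\sum_i\|\lambda_i\|_D^2 .$$
The weights $\tau_t,\tau_t'\ge0$ may depend on the data and on $\mu$, provided they are bounded by a fixed sequence that is $o(t)$. Zero weights give ERM.
- **SEP** minimizes the loss over $\mathcal F$ separately for each user, using only that user's rounds. It serves each user from their own fit.

### 4.2 Enclosure condition

The decision-relevant diversity condition of Kang (2026b) cannot distinguish between populations. That paper's fixed-scale characterization (Theorem E.14) makes it equivalent to a positive loss gap, and its Lemma F.1 derives this gap from (C1)–(C2) alone. The hypothesis of its logarithmic lower bound therefore never holds.

We test instead its substantive sufficient condition, that $G=\sum_i\rho_i\lambda_i^\star\lambda_i^{\star\top}$ has full rank. If the frequent heads span $\mathbb R^J$, then $G\succeq cI$ for every $\rho^\mu$. The following condition also limits the size of the coefficients.

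**Definition 4.1 (Enclosure).** For $E\subseteq\mathcal U$, let
$$\operatorname{hull}(E)=\Big\{\sum_{i\in E}c_i\lambda_i^\star:\ \sum_{i\in E}|c_i|\le1\Big\}.$$
The frequent users *enclose* the population if every true head lies in $\operatorname{hull}(S)$.

Its counterpart for lower bounds says that serving everyone requires the longest head to be rare.

**Definition 4.2 (Exposed truth).** A strict truth in a Hölder class is *exposed* if every model in the class with $f_i=f_i^\star$ for $i\in S$ and $f_if_i^\star\ge0$ for $i\notin S$ satisfies
$$h\ne0,\qquad 0<\max_{i\in S}\|\lambda_i\|_D<\max_{i\in\mathcal U}\|\lambda_i\|_D .$$

**Lemma 4.3 (Head geometry implies exposure).** Suppose the true heads are pairwise linearly independent and the frequent heads span $\mathbb R^J$. Fix $d$ and $\beta$, and take $\mathcal H_0=\{0\}$ and $\Delta=1$.

(a) If enclosure fails, some Hölder class has an exposed truth with these heads.

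(b) If the frequent heads lie in the interior of $\operatorname{hull}(\mathcal U\setminus S)$, there is an $h^\star$, constant on each cube, such that the truth is exposed for *every* choice of $\mathcal H$ and $D$ containing it.

Thus, when the rare users are the extreme ones, changing the norms or enlarging the bounds does not remove exposure. The proof is in Appendix C.3.

### 4.3 Main results

**Theorem 4.4 (Upper bounds for all frequencies).** Assume (C1)–(C2). Then
$$\sup_\rho\sup_T\operatorname{Regret}^{\rm SEP}_\rho(T)<\infty .$$
If (C3) also holds, then for all $\rho$ and $T$,
$$
\operatorname{Regret}^{\rm ERM}_\rho(T)\le C\sum_i\min\{\rho_iT,\ \rho_i^{-\chi}\}\le CU\,T^\alpha .
$$

*Proof sketch.* Misserving user $i$ costs order $\rho_it$ in log-likelihood. Fitting noise gains at most order $t^\alpha$. See Appendix C.1.

**Theorem 4.5 (Polynomial lower bound).** Fix an exposed truth in a Hölder class, any $K\ge2$ and any $\eta\ge0$. There are $c,t_0>0$ such that penalized ERM satisfies, for every $\mu$,
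$$
\mathbb E\,\mathcal G_{\rho^\mu}(\widehat R_t)\ge c\mu\qquad\text{whenever }t_0\le t\le c\,\mu^{-(1+\chi)} .
$$
The constant $t_0$ may depend on the $o(t)$ bound on the weights.

*Proof sketch.* Suppose the fit serves everyone. If the penalty weights are much larger than $\mu t$, abandoning the rare users lowers the objective. Otherwise, rescaling the model and fitting the frequent users' noise gains order $t^\alpha$ at a cost of order $\mu t$. See Appendix C.2.

**Corollary 4.6 (Sharp rates).** For an exposed truth in a Hölder class with $\Delta>0$, as $\mu\to0$ and $T\to\infty$ respectively,
$$
\sup_T\operatorname{Regret}^{\rm ERM}_{\rho^\mu}(T)=\Theta(\mu^{-\chi}),\qquad
\sup_\mu\operatorname{Regret}^{\rm ERM}_{\rho^\mu}(T)=\Theta(T^\alpha).
$$

*Proof.* The upper bounds are Theorem 4.4. For the lower bounds, sum Theorem 4.5 over $t$, taking $\mu=(c/T)^{1/(1+\chi)}$ in the second. ∎

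The explicit bound of Kang (2026b) is $O(\mu^{-(\nu+2)})$ here. Its exponent can therefore be lowered to $\chi$ and no further, even when $G\succeq cI$.

**Theorem 4.7 (Enclosure is necessary and sufficient).** Fix pairwise linearly independent true heads such that the frequent ones span $\mathbb R^J$. The following are equivalent.

1. The frequent users enclose the population.
2. For all $d_0,\pi_0$, every product class satisfying (C1)–(C2), and every strict truth in it with these heads,
$$\sup_\mu\sup_T\operatorname{Regret}^{\rm ERM}_{\rho^\mu}(T)<\infty .$$

The implication from 1 to 2 needs neither pairwise independence nor spanning.

*Proof sketch.* Under enclosure, the same combination of *fitted* frequent heads is feasible and nearly correct for a rare user. The converse follows from Lemma 4.3(a) and Corollary 4.6. See Appendix C.4.

## 5 Offline alignment

Reference-logged data is the case $\eta=0$. For fixed $\rho$, Kang (2026b) obtains sample complexity $O(\log(1/\varepsilon))$. The guarantee that holds for all frequencies is polynomial.

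**Corollary 5.1 (Offline accuracy complexity).** Under (C1)–(C3), with $n$ logged samples,
$$
\sup_\rho\mathbb E\,\mathcal G_\rho(\widehat R_n^{\rm ERM})\le Cn^{-1/(1+\chi)},\qquad
\sup_\rho\mathbb E\,\mathcal G_\rho(\widehat R_n^{\rm SEP})\le C/n .
$$
For an exposed truth and large $n$, penalized ERM has $\sup_\mu\mathbb E\,\mathcal G_{\rho^\mu}(\widehat R_n)\ge cn^{-1/(1+\chi)}$.

ERM thus needs $\Theta(\varepsilon^{-(1+\chi)})$ samples in the worst case, while SEP needs $O(1/\varepsilon)$. The proof is in Appendix D.

## 6 A four-user example

Take two cubes of dimension $d\ge3$. In (2), let $g$ and $h$ be scalar, bounded by $5$ and $1$-Lipschitz on each cube. Let $D=[-5,5]$ and $\Delta=1$. The truth has $g^\star=4$, with $h^\star=2$ on the first cube and $h^\star=-2$ on the second.

| User | Frequency | $\lambda_i^\star$ | $f_i^\star$ on cube 1 | $f_i^\star$ on cube 2 |
|---|---|---|---|---|
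| 1 | $(1-\mu)/2$ | $1$ | $6$ | $2$ |
| 2 | $(1-\mu)/2$ | $-1$ | $2$ | $6$ |
| 3 | $\mu/2$ | $3$ | $10$ | $-2$ |
| 4 | $\mu/2$ | $-3$ | $-2$ | $10$ |

**Diversity.** The full heads $(1,\lambda_i^\star)$ have second moment $\operatorname{diag}(1,1+8\mu)\succeq I$. In every model of the class, each $f_i$ has constant sign on each cube. The decision problem therefore consists of eight bits.

**Exposure.** A model that reproduces users 1 and 2 has $(\lambda_1-\lambda_2)h=2h^\star\neq0$. Hence
$$f_i=4+w_ih^\star,\qquad w_i=\frac{2\lambda_i-\lambda_1-\lambda_2}{\lambda_1-\lambda_2}.$$
Here $w_1=1$ and $w_2=-1$, while sign agreement forces $w_3\ge2$ and $w_4\le-2$. So $\lambda_1$ and $\lambda_2$ are distinct and lie strictly between $\lambda_3$ and $\lambda_4$. The truth is exposed.

**Results.** The total regret of ERM is $\Theta(\mu^{-(d-1)})$. Over worst-case $\mu$, its regret is $\Theta(T^{1-1/d})$ and its offline sample complexity is $\Theta(\varepsilon^{-d})$.

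The lower bounds persist if we drop the gap constraint, since the exposure argument did not use it. They also persist if we require $|\lambda_1-\lambda_2|\ge1$, because the competing models in Appendix C.2 never decrease this difference. With that restriction, *every* model in the class has head second moment at least $cI$.

## 7 Conclusion

Spanning the latent space does not protect rare users from joint maximum likelihood. Enclosure does, and without it the entropy of the representation class determines the worst-case cost. The cost comes from the estimator, since separate fitting avoids it. Our lower bounds concern exact minimizers over infinite-dimensional classes. We have not treated the boundary case $\nu=2$ or optimized the dependence on $U$.

## References

- Audibert and Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*
- Birgé and Massart (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Relat. Fields.*
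- Bose et al. (2025). LoRe: Personalizing LLMs via low-rank reward modeling.
- Cai, Chakraborty and Kpotufe (2026). The geometry of multitask learning. arXiv:2610.40713.
- Du, Hu, Kakade, Lee and Lei (2021). Few-shot learning via learning the representation, provably. *ICLR.*
- Fang, He, Long and Su (2021). Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS.*
- Freedman (1975). On tail probabilities for martingales. *Ann. Probab.*
- Hanneke and Kpotufe (2022). A no-free-lunch theorem for multitask learning. *Ann. Statist.*
- Hanneke and Xu (2026). When more data doesn't help. arXiv:2601.20774.
- Kang (2026a). Demystifying the unreasonable effectiveness of greedy alignment methods. arXiv:2604.17207.
- Kang (2026b). Personalized alignment revisited: The necessity and sufficiency of user diversity. arXiv:2605.09119.
- Kolmogorov and Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk.*
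- Liang, Rakhlin and Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT.*
- Tripuraneni, Jordan and Jin (2020). On the theory of transfer learning: The importance of task diversity. *NeurIPS.*
- Wang, Chen, Jamieson and Du (2023). Improved active multi-task representation learning via Lasso. *ICML.*
- Zhao et al. (2026). PAFO: Pareto fairness optimization for personalized reward modeling. arXiv:2606.07988.

## A Related works

**Temperature-zero alignment.** Kang (2026a,b) introduced the framework used here and proved bounded regret for a fixed population. Lemma B.1 collects per-user versions of estimates from those papers. The SEP bound is essentially the theorem of Kang (2026a), applied to each user. Exponential rates under a hard margin were known earlier in classification (Audibert and Tsybakov, 2007).

**Task diversity.** Du et al. (2021) and Tripuraneni et al. (2020) use diversity to transfer a representation to a new task. Cai et al. (2026) obtain sharp subspace-estimation rates with equal sample sizes. Wang et al. (2023) use the $\ell_1$ norm of the coefficients expressing a target head in terms of source heads to allocate samples. Enclosure says that this norm is at most one, and Theorem 4.7 identifies one as a threshold for joint ERM.

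**Imbalance and pooling.** The closest phenomenon is the minority collapse of Fang et al. (2021), in which frequent classes take over a shared norm budget. There the number of minority samples stays fixed. Here each head has its own bound, the unpenalized failure comes from label noise, and it lasts while the rare users supply polynomially many samples. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) study limits of pooling and adaptation for tasks with a common optimal classifier.

**Rates for ERM.** The exponent $\alpha$ is the classical one for minimum contrast estimators (Birgé and Massart, 1993). Lemma B.3 is a standard chaining bound, in the offset form of Liang et al. (2015). Fitting noise with signed bumps is also classical. Our contribution is to show that rescaling turns this overfitting into wrong decisions for other users, at the sharp rate and under adaptive sampling.

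## B Technical lemmas

Write $\mathbb E_{s-1}$ for expectation given the first $s-1$ rounds. Define
$$
\mathcal E_i(R)=\mathbb E_{X\sim d_0,\,A\sim\pi_0(\cdot\mid X)}\big[(R_i-R_i^\star)^2(X,A)\big],\qquad \mathcal E_\rho=\sum_i\rho_i\mathcal E_i,
$$
$$
V_{s,i}(R)=\big(\ell_s(R^\star)-\ell_s(R)\big)\mathbf 1\{I_s=i\},\qquad
W_{t,i}=\sum_{s\le t}V_{s,i},\qquad W_t=\sum_iW_{t,i}.
$$
Let $M_{t,i}$ and $M_t$ be the same sums with their conditional means subtracted. The lemmas assume (C1), and hold for any learner that uses (1) with scores bounded by $B$.

We use two standard inequalities for a martingale $M$ with $t$ increments bounded by $b$. Each holds with probability at least $1-2e^{-u}$. Azuma's inequality gives $|M|\le b\sqrt{2tu}$. If the conditional variances sum to at most $v$, Freedman's inequality gives $|M|\le\sqrt{2vu}+bu$.

**Lemma B.1 (Loss geometry).** For $R,R'\in\mathcal F$:

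(a) $|\ell_s(R)-\ell_s(R')|\le2\|R-R'\|_\infty$.

(b) $c_1\rho_i\mathcal E_i(R)\le-\mathbb E_{s-1}V_{s,i}(R)\le C_1\rho_i\mathcal E_i(R)$, and $\mathbb E_{s-1}V_{s,i}(R)^2\le C\rho_i\mathcal E_i(R)$.

(c) For each $\delta>0$ there is $\delta'>0$ such that $\mathcal E_i(R)\le\delta'$ implies $\sup_a|R_i-R_i^\star|\le\delta$ at almost every prompt. Under (C2), there is therefore $\gamma>0$ such that $\mathcal E_i(R)\le\gamma$ implies $\mathcal G_i(R)=0$.

*Proof.* (a) The gradient of the loss in the slate scores has $\ell_1$ norm at most $2$.

(b) The slate density relative to $\pi_0^{\otimes K}$ lies in $[e^{-2\eta BK},e^{2\eta BK}]$. The Hessian of log-sum-exp is the variance form of the softmax weights, which lie in $[e^{-2B}/K,e^{2B}/K]$. By Taylor's theorem, the expected excess loss on a slate is within constant factors of the empirical variance of $R_i-R_i^\star$ on that slate. Since scores are centered, this variance has mean $(1-1/K)\mathcal E_i(R)$ under reference sampling. For the second moment, the squared loss difference is at most four times the sum of $(R_i-R_i^\star)^2$ over the slate.

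(c) Otherwise a sequence of counterexamples has a uniform subsequential limit $R$ with $\mathcal E_i(R)=0$. Continuity in the response gives $R_i=R_i^\star$ on the whole support at almost every prompt, a contradiction. For the last claim take $\delta=\Delta/3$. ∎

**Lemma B.2 (Uniform convergence for one user).** Fix $\epsilon>0$. With probability at least $1-C_\epsilon e^{-c_\epsilon\rho_it}$, every $R\in\mathcal F$ satisfies
$$
-C_1\mathcal E_i(R)-\epsilon\ \le\ \frac{W_{t,i}(R)}{\rho_it}\ \le\ -c_1\mathcal E_i(R)+\epsilon .
$$
The same holds for $W_t$ and $\mathcal E_\rho$, with $\rho_i$ replaced by $1$.

*Proof.* User $i$ appears at most $2\rho_it$ times, except with probability $e^{-\rho_it/3}$. On that event,
$$|M_{t,i}(R)-M_{t,i}(R')|\le6\rho_it\,\|R-R'\|_\infty .$$
The conditional variances sum to at most $C\rho_it$. Freedman's inequality therefore gives $|M_{t,i}|\le\epsilon\rho_it/2$ on a finite $\epsilon/12$-net, with the stated probability. Extend this from the net to $\mathcal F$ and apply Lemma B.1(b). The pooled case is identical. ∎

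**Lemma B.3 (Largest gain from noise).** Assume (C3), and let $t\ge1$ and $u\ge0$. With probability at least $1-Ce^{-u}$, every $R\in\mathcal F$ satisfies
$$W_t(R)\le-\tfrac{c_1}2\,t\,\mathcal E_\rho(R)+C(t^\alpha+u). \tag{3}$$
In a Hölder class, we may also require
$$\sum_{s\le t}(f_{I_s}-f_{I_s}^\star)^2(X_s)\le C\big(t\,\mathcal E_\rho(R)+t^\alpha+u\big). \tag{4}$$

*Proof.* Put $\epsilon_j=2^{-j}t^{-1/(\nu+2)}$, so that $t\epsilon_0^2=\epsilon_0^{-\nu}\le t^\alpha$. Let $L\ge0$ be the first index with $\epsilon_L\le t^{-1/\nu}$. Let $R^{(j)}$ be a nearest point to $R$ in a minimal $\epsilon_j$-net. Then
$$|M_t(R)-M_t(R^{(L)})|\le4t\epsilon_L\le4t^\alpha .$$
Azuma's inequality and a union bound give, for all $R$ and $1\le j\le L$,
$$|M_t(R^{(j)})-M_t(R^{(j-1)})|\le C\epsilon_j\sqrt{t(\epsilon_j^{-\nu}+j+u)} .$$
The geometric sum $\sqrt t\sum_{j=1}^L\epsilon_j^{1-\nu/2}$ is $O(t^{\nu/(\nu+2)})$ if $\nu<2$ and $O(t^{1-1/\nu})$ if $\nu>2$. The remaining terms sum to at most $C\epsilon_0\sqrt{t(1+u)}\le C(t^\alpha+u)$.

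On the coarsest net, Freedman's inequality and Lemma B.1(b) give
$$M_t(R^{(0)})\le\tfrac{c_1}4t\,\mathcal E_\rho(R^{(0)})+C(\epsilon_0^{-\nu}+u).$$
Now (3) follows from $\mathcal E_\rho(R^{(0)})\le2\mathcal E_\rho(R)+2\epsilon_0^2$ and $W_t\le M_t-c_1t\mathcal E_\rho$.

The summands in (4) are i.i.d., bounded and nonnegative, with mean $4\mathcal E_\rho(R)$. Freedman's inequality proves (4) on the coarsest net. Passing to $R$ costs a constant factor and an additive $Ct\epsilon_0^2$. ∎

For the next lemma, consider a Hölder class with $\rho=\rho^\mu$. Let the slate at round $s$ contain $n_s^\pm$ copies of $\pm1$, and let $Y_s$ indicate that $+1$ was chosen. As a function of $z=f_{I_s}(X_s)$, the loss is
$$\ell_s(z)=\log(n_s^+e^z+n_s^-)-Y_sz,\qquad 0\le\ell_s''\le1/4 .$$
Put $\xi_s=-\ell_s'(f^\star_{I_s}(X_s))\in[-1,1]$. Given the past, $X_s$ and $I_s$, this variable has mean zero. Its conditional variance is bounded below, because the slate contains both responses with probability bounded below.

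Split each cube into $q^d$ equal cells, giving $m=kq^d$ cells. Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and support in $(0,1)^d$. Let $\varphi_j$ be its rescaled copy on cell $j$. By scaling and disjointness of the supports, every choice of signs satisfies
$$\Big\|m^{-1/\nu}\sum_j\pm\varphi_j\Big\|_{C^\beta}\le C. \tag{5}$$
Define $Z_j\in\mathbb R^S$ by $Z_j(i)=\sum_{s\le t}\xi_s\varphi_j(X_s)\mathbf 1\{I_s=i\}$.

**Lemma B.4 (Noise persists under adaptive sampling).** There are $c_2,m_0>0$ such that, if $m_0\le m\le t$, then with probability at least $0.9$,
$$\sum_j|\langle\omega,Z_j\rangle|\ge c_2|\omega|\sqrt{tm}\qquad\text{for all }\omega\in\mathbb R^S .$$

*Proof.* Let $j_s$ be the cell of $X_s$. Let $\zeta_s$ be the vector added to $Z_{j_s}$ at round $s$, and let $H_s$ be the value of that sum just before the addition. Then $|\zeta_s|\le1$, and $\zeta_s$ has mean zero given the past and $j_s$. Since $j_s$ is uniform and independent of the past, $\mathbb E|H_s|^2\le t/m$. Moreover,
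$$\sum_jZ_jZ_j^\top=\sum_s\zeta_s\zeta_s^\top+\sum_s(\zeta_sH_s^\top+H_s\zeta_s^\top).$$
Each $\mathbb E_{s-1}\zeta_s\zeta_s^\top$ is diagonal with entries at least some $2c$, because $\rho_i\ge1/(2U)$ on $S$. After conditional centering, the first sum has expected squared Frobenius norm at most $t$. The second sum is a martingale with expected squared norm at most $4t^2/m$. By Chebyshev's inequality, $\sum_jZ_jZ_j^\top\succeq ctI$ with probability at least $1-C/m$. This is at least $0.95$ for large $m_0$.

For $|\zeta|\le1$, expansion gives
$$|H+\zeta|^4\le|H|^4+4|H|^2\langle H,\zeta\rangle+8|H|^2+3 .$$
Hence $\mathbb E\sum_j|Z_j|^4\le11t^2/m$, and the sum is at most $220t^2/m$ with probability at least $0.95$.

On both events, take $z_j=\langle\omega,Z_j\rangle$ with $|\omega|=1$. Hölder's inequality gives
$$\sum_j|z_j|\ge\Big(\sum_jz_j^2\Big)^{3/2}\Big(\sum_jz_j^4\Big)^{-1/2}\ge c_2\sqrt{tm}. \qquad∎$$

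## C Proofs for Section 4

### C.1 Upper bounds

*Proof of Theorem 4.4.* We use $\mathcal G_i\le2B$ and
$$\rho_i\sum_{t\ge0}e^{-c\rho_it}\le1+1/c. \tag{6}$$
The SEP fit for user $i$ has $W_{t,i}\ge0$. Lemma B.2 with $\epsilon=c_1\gamma$, followed by Lemma B.1(c), gives
$$\mathbb P\big(\mathcal G_i(\widehat R_t)>0\big)\le Ce^{-c\rho_it}. \tag{7}$$
Summing with (6) proves the first claim.

ERM has $W_t(\widehat R_t)\ge0$. If $\mathcal G_i(\widehat R_t)>0$, then $\mathcal E_\rho(\widehat R_t)>\gamma\rho_i$, so (3) forces $\rho_it\le C(t^\alpha+u)$. Take $u$ to be a small multiple of $\rho_it$. It follows that (7) holds for ERM whenever $\rho_it\ge C't^\alpha$, with $C'$ large.

Only $O(\rho_i^{-(1+\chi)})$ rounds violate this inequality, and user $i$ contributes at most $2B\rho_i$ to each round. The user's total contribution is thus at most $C\min\{\rho_iT,\rho_i^{-\chi}\}$. Finally,
$$\min\{\rho_iT,\rho_i^{-\chi}\}\le(\rho_iT)^\alpha(\rho_i^{-\chi})^{1-\alpha}=T^\alpha. \qquad∎$$

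### C.2 The lower bound

*Proof of Theorem 4.5.*

**Step 1: exposure is stable.** There are $\delta,b>0$ and $\kappa\in(0,1)$ such that every model with $\mathcal E_i\le\delta$ on $S$ and $\mathcal G_i\le\delta$ off $S$ satisfies
$$
b\le\max_{i\in S}\|\lambda_i\|_D\le\kappa\max_{i\in\mathcal U}\|\lambda_i\|_D,\qquad
\|h\|_{\mathcal H}\ge b,\qquad \min_{i\in S,\,x}|f_i(x)|\ge\Delta+b. \tag{8}
$$
Otherwise, take counterexamples with $\delta=b=1-\kappa=1/n$ and pass to a convergent subsequence. The limit has $f_i=f_i^\star$ on $S$ by continuity. It also has $f_if_i^\star\ge0$ off $S$, since a strict sign error would keep $\mathcal G_i$ away from zero along the sequence.

Exposure and strictness apply to the limit. Because $\|h\|_{\mathcal H}\ge c\|h\|_\infty$, they imply (8) for the late terms of the sequence. This is a contradiction.

**Step 2: a good event.** Let $t\ge t_0$ and $\mu t\le c_*t^\alpha$. The constant $c_*\le1$ is chosen last, and the number of cells $m$ is chosen in Step 4. Each of the following has probability at least $0.9$:

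- inequalities (3) and (4), with $u$ a large constant;
- the conclusion of Lemma B.4;
- at most $10\mu t$ of the first $t$ rounds belong to rare users.

Work on their intersection, which has probability at least $0.7$. There, changing the rare users' scores within the class changes the total loss by at most $C\mu t$.

Let $(g,h,\lambda_1,\dots,\lambda_U)$ be the fit, and let $\tau,\tau'$ be the penalty weights. Suppose, for a contradiction, that $\mathcal G_i(\widehat R_t)\le\delta$ for every rare $i$. Comparison with the truth gives $W_t(\widehat R_t)\ge-\tau-U\tau'$. By (3),
$$t\,\mathcal E_\rho(\widehat R_t)\le C(t^\alpha+\tau+\tau')=o(t). \tag{9}$$
The fit therefore satisfies (8) if $t_0$ is large.

**Step 3: the penalty weights are small.** By (8), a longest head belongs to a rare user. Replace it by a copy of a frequent head. The new model is in the class, and its penalty is lower by at least $\tau'(1-\kappa^2)b^2$. Optimality gives $\tau'\le C\mu t$.

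Next let $\Phi$ vanish on $\partial\mathcal X$ and satisfy $\|\Phi\|_{C^\beta}\le r_0$, where $r_0$ is a small constant. Define a model $Q(\Phi)$ as follows:

- keep $g$, and replace $h$ by $\kappa(h+\Phi)$;
- replace each frequent head $\lambda_i$ by $\lambda_i/\kappa$;
- give every rare user a copy of one of the new frequent heads.

The new heads lie in $D$ by (8). The new representation lies in $\mathcal H$, since it is a convex combination of $h$ and $\kappa\Phi/(1-\kappa)$. A frequent user's reward difference becomes $f_i+\langle\lambda_i,\Phi\rangle$, so the gap constraint holds by (8). Hence $Q(\Phi)$ is in the class.

The model $Q(0)$ has the same loss as the fit on frequent rounds. It lowers the representation penalty by at least $\tau(1-\kappa^2)b^2$ and raises the head penalty by at most $U\tau'$. Thus $\tau\le C\mu t$ as well.

This has two consequences. First, (9), (4) and Cauchy–Schwarz give
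$$\sum_{s\le t}|f_{I_s}-f_{I_s}^\star|(X_s)\le Ct^{(1+\alpha)/2}. \tag{10}$$
Second, let $\Gamma(\Phi)$ be the decrease in loss on frequent rounds when the fit is replaced by $Q(\Phi)$. Every model has penalty at most $\tau+U\tau'$, so optimality gives
$$\Gamma(\Phi)\le C_3\,\mu t. \tag{11}$$

**Step 4: fitting the noise.** Let $e$ be a Euclidean unit vector along a longest frequent head, and put $\omega=(\langle\lambda_i,e\rangle)_{i\in S}$. By (8), $c\le|\omega|\le C$. Set
$$
\Phi=\sigma e\sum_j\operatorname{sign}\langle\omega,Z_j\rangle\,\varphi_j,\qquad \sigma=\epsilon\,m^{-1/\nu}.
$$
By (5), this choice is allowed in Step 3 if the constant $\epsilon$ is small.

On a frequent round, write $z$ and $z^\star$ for the fitted and true reward differences, and $v$ for the change caused by $\Phi$. Then $|v|\le C\sigma$. Since $0\le\ell_s''\le1/4$,
$$\ell_s(z)-\ell_s(z+v)\ge\xi_sv-\tfrac14|z-z^\star||v|-\tfrac18v^2 .$$
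The terms $\xi_sv$ sum to $\sigma\sum_j|\langle\omega,Z_j\rangle|$. Lemma B.4 holds for all $\omega$ at once, so it covers our data-dependent choice. Together with (10), it gives
$$
\Gamma(\Phi)\ge\sigma\Big(c_4\sqrt{tm}-C_4t^{(1+\alpha)/2}-C_4\sigma t\Big), \tag{12}
$$
where $c_4$ and $C_4$ do not depend on $m$, $\epsilon$ or $c_*$.

Fix $N=\max\{1,(4C_4/c_4)^2\}$ and require $\epsilon\le c_4/(4C_4)$. Among numbers of the form $kq^d$, choose $m$ as follows:

- if $\nu<2$, take the smallest one that is at least $Nt^\alpha$;
- if $\nu>2$, take the largest one that is at most $t$.

For large $t_0$, both choices satisfy $\max\{m_0,Nt^\alpha\}\le m\le t$. In particular $m\ge t^{\nu/(\nu+2)}$, which gives $\sigma t\le\epsilon\sqrt{tm}$. Each negative term in (12) is then at most a quarter of the positive term. Therefore
$$\Gamma(\Phi)\ge\tfrac12c_4\epsilon\sqrt t\,m^{1/2-1/\nu}\ge c_5t^\alpha .$$
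The last inequality uses $m\asymp t^{\nu/(\nu+2)}$ when $\nu<2$, and $m\asymp t$ when $\nu>2$.

This contradicts (11) once $c_*<c_5/C_3$. So, with probability at least $0.7$, some rare user has $\mathcal G_i(\widehat R_t)>\delta$. Hence
$$\mathbb E\,\mathcal G_{\rho^\mu}(\widehat R_t)\ge0.7\,\delta\mu/U .$$
Finally, the condition $\mu t\le c_*t^\alpha$ is equivalent to $t\le(c_*/\mu)^{1+\chi}$. ∎

### C.3 Constructing exposed truths

*Proof of Lemma 4.3.* For each rare user $r$, choose a basis $y_{r,1},\dots,y_{r,J-1}$ of $(\lambda_r^\star)^\perp$ in which no vector is orthogonal to another true head. Pairwise independence makes this possible, since only finitely many proper subspaces must be avoided. For large $L$, put
$$
u_r=(1+1/L)\frac{\lambda_r^\star}{|\lambda_r^\star|^2},\qquad
\mathcal V=\{u_r\pm Ly_{r,j}:\ r\notin S,\ 1\le j<J\}.
$$
Use one cube for each $v\in\mathcal V$, and set $h^\star=v$ on it. The set $\mathcal V$ spans $\mathbb R^J$. For large $L$, we have $|\langle\lambda_i^\star,v\rangle|>1$ for all $i$ and $v$, so the truth is strict.

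Consider a model as in Definition 4.2. Its gap is at least one, so $h$ and all heads are nonzero. Let $\Lambda_S$ be the matrix whose columns are its frequent heads. Then $\Lambda_S^\top h=\Lambda_S^{\star\top}h^\star$, and the values of the right side span a $J$-dimensional space. Hence $\Lambda_S^\top$ is injective and has the same range as $\Lambda_S^{\star\top}$. There is therefore an invertible matrix $A$ with
$$h=Ah^\star,\qquad A^\top\lambda_i=\lambda_i^\star\quad(i\in S).$$

For rare $r$, the gap and the sign condition give $\langle A^\top\lambda_r,u_r\pm Ly_{r,j}\rangle\ge1$. Put $\theta_r=\langle A^\top\lambda_r,u_r\rangle\ge1$ and $w_r=A^\top\lambda_r/\theta_r$. Then
$$\langle w_r,u_r\rangle=1,\qquad|\langle w_r,y_{r,j}\rangle|\le1/L .$$
Consequently $|w_r-\lambda_r^\star|=O(1/L)$, with a constant that depends only on the true heads.

*Part (b).* The support functions of $\operatorname{hull}(\mathcal U\setminus S)$ and $\operatorname{conv}\{\pm w_r\}$ differ by $O(1/L)$ on the unit sphere. We can therefore choose $L$ and $\kappa<1$, using only the true heads, so that $\lambda_i^\star\in\kappa\operatorname{conv}\{\pm w_r\}$ for all $i\in S$. Applying $A^{-\top}$ gives
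$$\|\lambda_i\|_D\le\kappa\max_{r\notin S}\frac{\|\lambda_r\|_D}{\theta_r}<\max_{r\notin S}\|\lambda_r\|_D\qquad(i\in S),$$
whatever $D$ and $\mathcal H$ are.

*Part (a).* Let $\|\cdot\|_S$ be the norm with unit ball $\operatorname{hull}(S)$. Some rare $r$ has $\|\lambda_r^\star\|_S>1$. Choose $L$ large enough to force $\|w_r\|_S>1$. Let $D$ be a multiple of $\operatorname{hull}(S)$ that contains all true heads, and take the Hölder body
$$\mathcal H=\{\theta h^\star+\Phi:\ |\theta|\le1,\ \|\Phi\|_{C^\beta}\le1,\ \Phi|_{\partial\mathcal X}=0\}.$$
Evaluating $h=Ah^\star$ on $\partial\mathcal X$ shows that $A=\theta I$. Thus, for $i\in S$,
$$\|\lambda_i\|_S\le\frac1{|\theta|}<\frac{\theta_r\|w_r\|_S}{|\theta|}=\|\lambda_r\|_S .$$
Since $\|\cdot\|_D$ is proportional to $\|\cdot\|_S$, the truth is exposed. ∎

### C.4 The enclosure characterization

*Proof of Theorem 4.7.* If enclosure fails, Lemma 4.3(a) and Corollary 4.6 give a product class that violates statement 2.

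Suppose enclosure holds. Fix any user $r$, and write $\lambda_r^\star=\sum_{i\in S}b_i\lambda_i^\star$ with $\sum_i|b_i|\le1$. Choose $\delta>0$ such that the true gap is at least $\Delta+2\delta$ and $C_1\delta^2\le c_1\gamma/2$.

Frequent users have mass at least $1/(2U)$, and $W_t(\widehat R_t)\ge0$. Apply the pooled form of Lemma B.2, followed by Lemma B.1(c). With probability at least $1-Ce^{-ct}$, every frequent user's fitted score is within $\delta$ of the truth, on the whole support and at almost every prompt.

On this event, replace $\hat\lambda_r$ by $\sum_{i\in S}b_i\hat\lambda_i\in D$, and call the resulting score $R'$. Then $R_r'$ is within $\delta$ of $R_r^\star$, so its gap is at least $\Delta$. Hence $R'\in\mathcal F$. No other user's score has changed, so optimality gives $W_{t,r}(\widehat R_t)\ge W_{t,r}(R')$.

Now apply Lemma B.2 to user $r$ with $\epsilon=c_1\gamma/4$. Except with further probability $Ce^{-c\rho_rt}$,
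$$c_1\mathcal E_r(\widehat R_t)\le C_1\delta^2+2\epsilon\le c_1\gamma .$$
Thus (7) holds for every user. Summing with (6) bounds the regret uniformly in $\mu$ and $T$. ∎

## D Proofs for Section 5

*Proof of Corollary 5.1.* Take $\eta=0$, and note that $\rho_ie^{-c\rho_in}\le1/(cn)$. For SEP, the claim follows from (7).

For ERM, users with $\rho_i\ge C'n^{\alpha-1}$ also satisfy (7), and each contributes $O(1/n)$. Every other user contributes at most $2BC'n^{\alpha-1}$. Since $1-\alpha=1/(1+\chi)$, the upper bound follows.

The lower bound is Theorem 4.5 with $t=n$ and $\mu=(c/n)^{1/(1+\chi)}$. ∎
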